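# An entropy SLLN for the class cover problem with adaptive coordinate weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class cover problem asks for the fewest balls that cover one sample and avoid another. In one dimension, Wierman and Xiang (2008) proved a Strong Law of Large Numbers (SLLN) with an explicit limit, and showed that equal densities maximize the limit. We prove results of this kind in every dimension $d\ge2$ for the version of the problem in which each ball chooses its own coordinate weights. This version includes covering by axis-parallel boxes. We assume an $\ell_p$ or other absolute norm, bounded densities on the unit cube, and asymptotically proportional sample sizes $n$ and $m$. The minimum number of balls, multiplied by $(d-1)\log\log n/(n+m)$, converges almost surely to the conditional entropy of the class label given the observation. The greedy algorithm attains the same limit. Equal densities uniquely maximize the limit, no relabelling of the data exceeds that maximum asymptotically, and the resulting permutation test is consistent. The classifier defined by a minimum cover has the same limiting error as the nearest neighbor rule.

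## 1. Introduction

The class cover problem (CCP) is a way of selecting prototypes for pattern classification. Let $\mathcal X=\{X_1,\dots,X_n\}$ and $\mathcal Y=\{Y_1,\dots,Y_m\}$ be independent samples from densities $f_X$ and $f_Y$ on $I=[0,1]^d$. Given a norm, each $X_i$ receives the largest open ball centered at $X_i$ that misses $\mathcal Y$. The *class cover catch digraph* (CCCD) has an arc from $X_i$ to every other $X$-point in this ball. Its *domination number* is the least number of these balls needed to cover $\mathcal X$. Priebe et al. (2003) build classifiers from such covers, which they compute greedily.

In this paper each ball may rescale the coordinates for itself. Fix an *absolute* norm, that is, one unchanged by changing the signs of coordinates. For $x\in I$ and $w\in(0,\infty)^d$, define the *weighted ball*
$$B(x,w)=\{z:\|w\circ(z-x)\|<1\},$$
where $\circ$ is the coordinatewise product. A ball is *empty* if it misses $\mathcal Y$. A *cover* is a finite family of empty weighted balls whose union contains $\mathcal X$.

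Let $\Gamma^\circ_{n,m}$ be the least size of a cover. Let $\Gamma_{n,m}$ be the least size of a cover whose centers are distinct $X$-points. Thus $\Gamma_{n,m}$ is the smallest domination number of a CCCD in which every $X$-point chooses one weight vector. For the maximum norm, $\Gamma^\circ_{n,m}$ is the optimum of the class cover problem with boxes, which is NP-hard in the plane (Bereg et al., 2012).

For a fixed Euclidean metric in higher dimensions, Ceyhan et al. (2021) proved laws of large numbers by subadditivity, a method that does not identify the limit. For boxes, the closest work we know concerns colorings. Chen et al. (2009) showed that every coloring of a large random planar set with boundedly many colors has monochromatic rectangles with any fixed number of points. Jin et al. (2025) showed that the box-Delaunay graph of $N$ uniform points in $I$ has chromatic number $(\log N)^{d-1+o(1)}$. A discrete analogue of our problem is the shortest disjunctive normal form of a random Boolean function (Pippenger, 2003).

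In one dimension the weights have no effect, and explicit results are known. For uniform data, Priebe et al. (2001) computed the distribution of $\Gamma_{n,m}$, DeVinney and Wierman (2002) proved an SLLN, and Xiang and Wierman (2009) proved a central limit theorem. Our starting point is the following result of Wierman and Xiang (2008), who suggested using it to test whether two densities are equal.

**Theorem 1.** *Let $d=1$, let $f_X$ and $f_Y$ be continuous on $I$, and let $m/n\to r\in(0,\infty)$. With $g(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}$,*
$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}n=\int_I g\Big(r\frac{f_Y}{f_X}\Big)f_X\le g(r)\quad a.s.$$

## 2. Results and proof sketch

We work under the following assumptions.

**(A)** The dimension $d\ge2$ is fixed and the norm is absolute. The samples are initial segments of two independent i.i.d. sequences with bounded measurable densities $f_X,f_Y$ on $I$. Finally, $m=m(n)$ and $m/n\to r\in(0,\infty)$.

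Put
$$\tau_n=\frac{(d-1)\log\log n}{n},\qquad \bar f=\frac{f_X+rf_Y}{1+r},\qquad \pi=\frac{f_X}{f_X+rf_Y}.$$
Let $h(r)=(1+r)\log(1+r)-r\log r$, and define
$$H=\int_I h\Big(r\frac{f_Y}{f_X}\Big)f_X=\int_I\Big(f_X\log\frac1\pi+rf_Y\log\frac1{1-\pi}\Big).$$
A term multiplied by a vanishing density is read as zero. When the classes have prior odds $1:r$, the number $H/(1+r)$ is the conditional entropy of the label given the observation.

A cover is *greedy* if it is built one ball at a time, stopping once $\mathcal X$ is covered, according to the following rule. Each new ball contains at least as many uncovered $X$-points as any empty weighted ball centered at an uncovered $X$-point. Always taking the best ball with such a center gives a greedy cover with distinct centers.

**Theorem 2.** *Under (A), with probability one,*
$$\lim_{n\to\infty}\tau_n\Gamma_{n,m}=\lim_{n\to\infty}\tau_n\Gamma^\circ_{n,m}=H,$$
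*and $\tau_n|\mathcal C_n|\to H$ for every sequence of greedy covers $\mathcal C_n$.*

**Proof sketch.** The full proof is in Section 3. There are about $(\log n)^{d-1}$ essentially different small balls around each point. Suppose that $i$ of the $X$-points are still uncovered. If the labels of these points and of the $Y$-points were random, some empty ball would contain about
$$\frac{(d-1)\log\log n}{\log(1+m/i)}$$
uncovered points. The uncovered set is not random, however, since it depends on all earlier choices. The main step is to find such a ball for *every* labelling at once.

The costs of the greedy steps then add up through the identity $\sum_{i\le n}\log(1+m/i)=\log\binom{n+m}n$. Applying this in small cubes gives the upper bound $H$.

For the lower bound, a cover of size $c/\tau_n$ is approximated by one of $e^{(c+o(1))n}$ fixed sets. A likelihood ratio argument shows that none of them separates the samples when $c<H$. □

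**Remark 1.** For boxes in fixed dimension, the greedy algorithm runs in polynomial time. If the classes overlap, so that $H>0$, its approximation ratio therefore tends to 1 almost surely. Also, the number of boxes needed is unchanged by increasing transformations of the coordinates. Hence the limit for box covers also holds for two nondegenerate normal distributions, which a coordinatewise logistic map turns into bounded densities on $I$.

The inequality of Theorem 1 has a counterpart that holds even when the labels are assigned after seeing the data. A *split* is a division of $\mathcal X\cup\mathcal Y$ into new classes of sizes $n$ and $m$. Write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Theorem 3.** *Under (A), the following statements hold. They also hold with $\Gamma^\circ$ in place of $\Gamma$.*

1. *We have $H=h(r)-\mathrm{KL}(f_X\|\bar f)-r\,\mathrm{KL}(f_Y\|\bar f)$. Hence $H\le h(r)$, with equality exactly when $f_X=f_Y$ almost everywhere.*
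2. *Almost surely, $\limsup_n\tau_n\max_{\rm splits}\Gamma_{n,m}\le h(r)$.*
3. *For a uniformly random split, $\tau_n\Gamma_{n,m}\to h(r)$ in probability.*

**Corollary.** *Take as $p$-value the proportion of splits for which $\Gamma_{n,m}$ is at most its observed value. This gives a test of $f_X=f_Y$ that is valid at every sample size. It is consistent against every alternative satisfying (A).*

**Proof.** Validity follows from exchangeability. Under an alternative, choose $c$ with $H<c<h(r)$. By Theorem 2, the observed value of $\tau_n\Gamma_{n,m}$ is eventually below $c$. By Theorem 3, the expected proportion of splits with value at most $c$ tends to zero. □

We can also determine how well a smallest cover classifies. Let $W_n$ be the part of $I$ covered by $\mathcal C_n$. Assign a new observation to class $X$ exactly when it lies in $W_n$.

**Theorem 4.** *Under (A), the following holds with probability one. For every sequence of covers with $\tau_n|\mathcal C_n|\to H$, including minimum and greedy covers,*
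$$\int_{A\cap W_n}\bar f\to\int_A\pi\bar f\qquad\text{for every measurable }A\subset I.$$
*With prior odds $1:r$, the error probability of the classifier converges to $2\int_I\pi(1-\pi)\bar f$.*

This is the limiting error of the nearest neighbor rule (Cover and Hart, 1967), and it is at most twice the Bayes error. Manoj and Srebro (2023) study the related question of how shortest interpolating programs generalize.

## 3. Detailed proof

Rescaling the coordinates of the norm does not change the family of weighted balls. We may therefore assume that the coordinate vectors have norm 1. Then $\|z\|$ is nondecreasing in each $|z_i|$, and $\|z\|_\infty\le\|z\|\le\|z\|_1$.

In Sections 3.1–3.3, $N$ is a sufficiently large integer, and
$$\ell=\log\log N,\qquad S=\Big\lceil\frac{\log N}{\ell^{74}}\Big\rceil,\qquad M=S^{d-1}.$$
Thus $\log M\sim(d-1)\ell$. The powers of $\ell$ are not optimized.

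### 3.1. Two probabilistic lemmas

The first lemma combines estimates from a sequence of grids that become coarser in one coordinate and finer in the others.

**Lemma 1.** *Let $\mathcal A_1\supset\dots\supset\mathcal A_{R+1}$ and $\mathcal B_0\subset\dots\subset\mathcal B_R$ be finite $\sigma$-fields, with $\mathcal A_1$ independent of $\mathcal B_R$. Suppose that for $1\le j\le R$,*
$$E_j\in\mathcal A_j\vee\mathcal B_j\quad\text{and}\quad P(E_j\mid\mathcal A_{j+1}\vee\mathcal B_{j-1})\le\delta.$$
*Then $P(E_1\cap\dots\cap E_R)\le\delta^{R/2}$.*

**Proof.** Let $p_j=P(E_j\mid\mathcal A_j\vee\mathcal B_{j-1})$. Independence gives
$$P(E_j\mid\mathcal A_1\vee\mathcal B_{j-1})=p_j$$
and
$$E(p_j\mid\mathcal A_{j+1}\vee\mathcal B_R)=E(p_j\mid\mathcal A_{j+1}\vee\mathcal B_{j-1})\le\delta.$$
Using the first relation successively for $j=R,\dots,1$ gives $E\prod_j(\mathbf 1_{E_j}/p_j)\le1$, where $0/0=0$. Using the second for $j=1,\dots,R$ gives $E\prod_jp_j\le\delta^R$. Almost surely,
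$$\prod_j\mathbf 1_{E_j}=\Big(\prod_j\frac{\mathbf 1_{E_j}}{p_j}\Big)^{1/2}\Big(\prod_jp_j\Big)^{1/2},$$
so the Cauchy–Schwarz inequality completes the proof. □

A *$t$-system* on $b$ vertices is a list of at least $bM/2$ subsets of size $t$, called edges. Each edge has a distinguished vertex, its root, and one of $M$ colors. We require that

- each vertex lies in at most $\ell^{10}$ edges of any one color, and
- edges of different colors share at most one vertex.

Given disjoint vertex sets $U,V$ and an integer $k$, call an edge *rich* if its root is in $U$, it has at least $k$ vertices in $U$, and it misses $V$.

**Lemma 2.** *Let $b\ge e^\ell$ and $1\le k\le\ell^2$. Let $bu,bv$ be nonnegative integers with $a:=u+v\le1$, $u\ge\ell^{-5}$ and $(u/a)^k\ge1/(3M)$. Put $t=1+\lceil(k-1)/a\rceil$, so that $t\le\ell^8$.*

*Choose disjoint sets $U,V$ of sizes $bu,bv$ uniformly at random in a $t$-system on $b$ vertices. Then the probability that no edge is rich is at most $\exp(-b\ell^{-66})$.*

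**Proof.** First put each vertex independently in $U$, in $V$ or in neither, with probabilities $u$, $v$ and $1-a$. All edges have the same probability $p$ of being rich. The binomial distribution with parameters $t-1$ and $a$ has a mode in $\{k-1,k\}$, and this mode has probability at least $1/t$. Hence
$$Mp\ge\frac{Mu(u/a)^k}{t}\ge\ell^{-14}.$$

Let $K$ be the number of rich edges, and let $\mu=EK\ge bMp/2$. Let $\Delta$ be the number of ordered pairs of intersecting rich edges, including each edge paired with itself.

An edge meets at most $\ell^{18}$ edges of each color. Moving a vertex into $U$ never destroys richness. So, given the labels on one edge, an edge of another color is rich with probability at most $p/u$. It follows that
$$E\Delta\le\mu\,\ell^{18}(1+\ell^5Mp).$$

Let $J$ be the largest number of pairwise disjoint rich edges. Turán's theorem gives $J\ge K^2/\Delta$, again with $0/0=0$. By Cauchy–Schwarz,
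$$EJ\ge\frac{\mu^2}{E\Delta}\ge\frac{bMp}{2\ell^{18}(1+\ell^5Mp)}\ge b\ell^{-33}.$$
Changing one label changes $J$ by at most 1. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$P(J=0)\le\exp\big(-2(EJ)^2/b\big)\le\exp(-2b\ell^{-66}).$$

Finally, $(bu,bv)$ is a most likely value of $(|U|,|V|)$, so it has probability at least $(b+1)^{-2}$. Conditioning on this value proves the lemma, because $(b+1)^2\le\exp(b\ell^{-66})$. □

### 3.2. Large empty balls for every labelling

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent and uniform on $I$. With probability at least $1-e^{-\ell^2/3}$, the following holds. Suppose that $U,V$ are disjoint sets of these points and $k$ is a positive integer, with*
$$|U|\ge N/\ell^2,\qquad k\le\ell^2,\qquad k\log\big(1+|V|/|U|\big)\le\log M.\tag{1}$$
*Then some weighted ball contained in $I$ and centered at a point of $U$ contains at least $k$ points of $U$ and no point of $V$.*

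**Proof.** We expose digits in rounds and take a union bound over labellings, an idea used by Chen et al. (2009). Lemma 1 lets us use almost $(\log N)^{d-1}$ shapes in each round.

*Step 1: the grids.* Set
$$R=\lceil\ell^{71}\rceil,\qquad D=\lfloor N^{1/(dR)}\rfloor,\qquad D_0=\lfloor ND^{-(d-1)(R-1)-1/4}\rfloor.$$
For $1\le j\le R+1$, divide the first axis into $D_0D^{(d-1)(R+1-j)}$ equal intervals. Let $\mathcal A_j$ record which interval contains the first coordinate of each point. For $0\le j\le R$, divide each other axis into $D^j$ equal intervals. Let $\mathcal B_j$ record the corresponding information for the other coordinates. These $\sigma$-fields are as in Lemma 1.

In round $j$, where $1\le j\le R$, the grid boxes recorded by $\mathcal A_{j+1}\vee\mathcal B_{j-1}$ are called *blocks*. Those recorded by $\mathcal A_j\vee\mathcal B_j$ are called *cells*. The expected number of points in a block is
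$$\nu=\frac N{D_0D^{(d-1)(R-1)}}\sim D^{1/4},\qquad\text{so}\qquad\log\nu\sim\frac{\log N}{4d\,\ell^{71}}.$$
When a block is rescaled to the unit cube, its cells have sides at most $1/D=O(\nu^{-4})$. This rescaling maps weighted balls to weighted balls.

*Step 2: most blocks carry $t$-systems.* Call a rooted set of indices in a block *certified* if the following is true wherever the points lie within their cells. Some weighted ball, centered at the root and contained in the block, contains exactly the points with those indices.

Call a block *regular* if it holds at least $\nu/2$ points and, for each $t\le\ell^8$, its indices carry a $t$-system of certified edges. Regularity depends only on the numbers of points in the cells. Let $T_j$ be the event that at most $N\ell^{-5}$ points lie in irregular blocks of round $j$. We claim that
$$P(T_j^c)\le3\ell^5e^{-\ell^2/2}.\tag{2}$$

Condition on the indices in a block, and suppose their number $b$ lies in $[\nu/2,2\nu]$. Rescale the block to the unit cube. For $s\in\{1,\dots,S\}^{d-1}$, define
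$$w^s=\big(e^{\ell^2s_1},\dots,e^{\ell^2s_{d-1}},e^{-\ell^2(s_1+\dots+s_{d-1})}\big),\qquad\|z\|_s=\|w^s\circ z\|.$$
These $M$ values of $s$ will be the colors. The entries of $w^s$ have product 1. Each entry is $\nu^{o(1)}$, because $\ell^2S=o(\log\nu)$.

Let $K_s$ be the open $\|\cdot\|_s$-ball about 0 of volume $\ell^9/b$. Its radius does not depend on $s$, and its bounding box has volume $O(\ell^9/b)$. If $s'\ne s$, then $w_i^{s'}\ge e^{\ell^2}w_i^s$ for some $i$. Comparing bounding boxes gives
$$\mathrm{vol}(2K_s\cap2K_{s'})=O(e^{-\ell^2}\ell^9/b).\tag{3}$$

Call a pair $(i,s)$ *clean* if it satisfies these four conditions.

- (a) The set $Z_i+2K_s$ lies in the block.
- (b) The set $Z_i+K_s$ holds at least $\ell^8+1$ points, and $Z_i+2K_s$ holds at most $\ell^{10}$.
- (c) The $\|\cdot\|_s$-distances from $Z_i$ to the points in $Z_i+K_s$, including $Z_i$, differ pairwise by more than $\nu^{-2}$.
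- (d) No two distinct points in $Z_i+K_s$ have their difference in $2K_{s'}$ for any $s'\ne s$.

Condition (a) fails with probability at most $\nu^{-1/d+o(1)}$. Given (a), Chernoff's bound shows that (b) fails with probability $e^{-\Omega(\ell^9)}$.

For (c) and (d), take a union bound over pairs of points, given (a). The expected number of choices for the first point is at most $\ell^9+1$. In (c), the second point must lie in a shell of volume $O(\nu^{-2})$. In (d), it must lie in a translate of one of the sets in (3). The failure probabilities are therefore $O(\ell^9/\nu)$ and $O(M\ell^{18}e^{-\ell^2})$.

So a pair is clean with probability at least $1-e^{-\ell^2/2}$. By Markov's inequality, at least $bM/2$ pairs are clean with probability at least $1-2e^{-\ell^2/2}$.

Suppose this happens, and let $t\le\ell^8$. For each clean pair $(i,s)$, form an edge of color $s$ and root $i$ from the $t$ points nearest to $Z_i$ in $\|\cdot\|_s$, counting $Z_i$ itself. Moving points within their cells changes distances by at most $\nu^{-4+o(1)}$, so (a)–(c) show that this edge is certified.

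If a point belongs to the edge $(i,s)$, then every edge of color $s$ containing that point has its root in $Z_i+2K_s$. By (b), there are at most $\ell^{10}$ such edges. By (d), edges of different colors share at most one point. Thus the block is regular.

The block containing a given point has $b\notin[\nu/2,2\nu]$ with probability $e^{-\Omega(\nu)}$. Hence that block is irregular with probability at most $3e^{-\ell^2/2}$, and Markov's inequality gives (2).

*Step 3: one labelling in one round.* Fix index sets $U,V$ and an integer $k$ satisfying (1). Put $q=|U|/(|U|+|V|)$, so that $q^k\ge1/M$. Let $E_j$ be the event that $T_j$ holds and no certified set of round $j$ is rich. Then $E_j\in\mathcal A_j\vee\mathcal B_j$.

Condition on $\mathcal A_{j+1}\vee\mathcal B_{j-1}$ and on the number of points in every cell, and suppose that $T_j$ holds. For a block, let $u,v$ be the proportions of its indices that belong to $U,V$. Call the block *useful* if it is regular, $u\ge\ell^{-5}$, and $u/(u+v)\ge(1-\ell^{-2})q$.

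Blocks that violate the last condition contain at most $(1-\ell^{-2})|U|$ points of $U$. Each of the other two conditions excludes at most $N\ell^{-5}$ points of $U$. Useful blocks therefore contain at least
$$N\ell^{-4}-2N\ell^{-5}\ge\tfrac12N\ell^{-4}$$
points. In each of them, $(u/(u+v))^k\ge1/(3M)$.

Give each cell one slot for each of its points. Under our conditioning, the indices in a block fill its slots in uniformly random order, independently for different blocks. The $t$-systems can be fixed on the slots in advance. Applying Lemma 2 in all useful blocks, and averaging over the cell counts, gives
$$P(E_j\mid\mathcal A_{j+1}\vee\mathcal B_{j-1})\le\exp\big(-\tfrac12N\ell^{-70}\big).$$

*Step 4: all labellings.* Lemma 1 gives $P(\bigcap_jE_j)\le e^{-N\ell/4}$. A rich certified set supplies the required ball, and there are at most $3^N\ell^2$ choices of $(U,V,k)$. So the lemma fails with probability at most
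$$3R\ell^5e^{-\ell^2/2}+3^N\ell^2e^{-N\ell/4}\le e^{-\ell^2/3}.\qquad\square$$

### 3.3. The upper bound

**Lemma 4.** *Assume (A), and fix a partition of $I$ into congruent cubes $Q$. With probability one, uniformly over all splits and all greedy covers $\mathcal C$ for those splits,*
$$\tau_n|\mathcal C|\le\frac1n\sum_Q\log\binom{n_Q+m_Q}{n_Q}+o(1).$$
*Here $n_Q$ and $m_Q$ count the points of the two classes of the split in $Q$.*

**Proof.** Let $\Theta$ bound both densities. Generate the samples from an i.i.d. uniform sequence $Z_1,Z_2,\dots$ by rejection. Each $Z_i$ becomes the next $X$-point with probability $f_X(Z_i)/(2\Theta)$, becomes the next $Y$-point with probability $f_Y(Z_i)/(2\Theta)$, and is otherwise discarded.

Let $N$ be the least power of 2 that is at least $3\Theta(n+m)$. Almost surely, for large $n$, both samples lie among $Z_1,\dots,Z_N$. In particular, their points in $Q$ lie among the first $N$ terms of the sequence that fall in $Q$.

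Those $N$ terms are independent and uniform on $Q$. The failure probabilities in Lemma 3 are summable over powers of 2. So, almost surely, its conclusion holds for these terms in every $Q$, for all large $n$.

We now use the usual charging argument for greedy covers (Chvátal, 1979). When a ball covers $k$ new points, charge $1/k$ to each. The total charge is $|\mathcal C|$.

Number the first-class points in $Q$ in reverse order of coverage. Just before point $i$ is covered, at least $i$ points in $Q$ are uncovered. If $i<N/\ell^2$, bound its charge by 1.

Otherwise, let $U$ consist of $i$ of these uncovered points, and let $V$ be the second class in $Q$. Put $\lambda_i=\log(1+m_Q/i)$. Lemma 3 gives an empty ball inside $Q$, centered at an uncovered point, that contains at least
$$\big\lfloor\min\{\ell^2,(\log M)/\lambda_i\}\big\rfloor$$
uncovered points. Since $\lambda_i\le\log(1+\ell^2)$, this number tends to infinity uniformly. The greedy ball does at least as well, so the charge to point $i$ is at most
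$$(1+o(1))\Big(\frac{\lambda_i}{\log M}+\frac1{\ell^2}\Big).$$
Now $\sum_{i\le n_Q}\lambda_i=\log\binom{n_Q+m_Q}{n_Q}=O(n)$. Also $N=O(n)$ and $\log M\sim(d-1)\log\log n$. Summing the charges proves the lemma. □

### 3.4. The lower bound

The lower bound is a counting argument in the spirit of Blumer et al. (1987). We first approximate unions of balls. The dilation estimate in the proof is an elementary one of the type studied by Solyanik (1993).

**Lemma 5.** *Fix $c,\eta>0$. There are deterministic families $\mathcal W_n$ of pairs $W^-\subset W^+\subset I$, with*
$$\log|\mathcal W_n|\le(c+o(1))n\quad\text{and}\quad\mathrm{vol}(W^+\setminus W^-)\le\eta,$$
*that have the following property for large $n$. If $W$ is the part of $I$ covered by at most $c/\tau_n$ weighted balls, then $W^-\subset W\subset W^+$ for some pair in $\mathcal W_n$.*

**Proof.** All balls in this proof are intersected with $I$. We first show that dilating finitely many weighted balls about their centers by $\rho\ge1$ multiplies the volume of their union by at most $(2\rho-1)^d$.

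Stretch one coordinate at a time. Because the norm is absolute, a line parallel to that axis meets each ball in an interval symmetric about a point of $[0,1]$, truncated to $[0,1]$. Stretching extends each end by at most $\rho-1$ times the length of the truncated interval. The same bound then holds for each component of the union on that line. Fubini's theorem gives a factor $2\rho-1$ for each coordinate.

Fix a small $\delta>0$. A *grid ball* has parameters
$$w_i'=\delta(1+\delta)^{j_i},\qquad x_i'\in(1+\delta)^{-j_i}\mathbb Z\cap[0,1],\qquad\prod_iw_i'\le2^dn,$$
with integers $j_i\ge0$. For given exponents there are at most $2^d(1+\delta)^{\sum j_i}$ centers. For each possible value of $\sum j_i$ there are $O((\log n)^{d-1})$ choices of exponents. Summing a geometric series shows that there are $G=O(n(\log n)^{d-1})$ grid balls, with constants depending on $\delta$.

Call $B(x,w)$ *ordinary* if $\prod_i\max(w_i,1)\le n$. Round each $w_i$ up to the nearest grid value $w_i'$, and choose a grid center with $|x_i-x_i'|\le\delta/w_i'$. For $z\in I$,
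$$\|w\circ(z-x)\|-d\delta\le\|w'\circ(z-x')\|\le(1+\delta)\|w\circ(z-x)\|+2d\delta.$$
Hence $B^-\subset B(x,w)\subset B^+$, where $B^\pm$ is the grid ball dilated by $1\pm3d\delta$.

If a ball is not ordinary, enlarge it by lowering its weights until $\prod_i\max(w_i,1)=n$. Take $B^+$ from the enlarged ball, and set $B^-=\emptyset$. For small $\delta$, the set $B^+$ lies in the enlarged ball dilated by 2, so its volume is at most $4^d/n$.

Let $W^\pm$ be the union of the sets $B^\pm$, and let $t=\lfloor c/\tau_n\rfloor$. With $\rho=(1+3d\delta)/(1-3d\delta)$, the dilation estimate gives
$$\mathrm{vol}(W^+\setminus W^-)\le(2\rho-1)^d-1+4^dt/n.$$
This is at most $\eta$ for small $\delta$ and large $n$.

The pair is determined by at most $t$ grid balls, each marked as ordinary or not. So the number of pairs is at most $(2eG/t)^t$. The logarithm of this number is
$$t\big((d-1)\log\log n+O(\log\log\log n)\big)=(c+o(1))n.\qquad\square$$

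**Lemma 6.** *Under (A), the following holds with probability one. Suppose that along some subsequence, covers $\mathcal C_n$ satisfy $\tau_n|\mathcal C_n|\to c<\infty$ and $\mathbf 1_{W_n}\to\psi$ weakly in $L^2(I)$. Then*
$$c\ge\int_I\Big(f_X\log\frac1\psi+rf_Y\log\frac1{1-\psi}\Big).\tag{4}$$

**Proof.** Fix positive rationals $c',\eta$. Also fix functions $\alpha,\beta\ge1$ that take constant rational values on the cubes of some dyadic partition. There are countably many such choices, so the almost sure statements below hold for all of them simultaneously.

Take $\mathcal W_n$ from Lemma 5, with parameters $c',\eta$. For each pair in $\mathcal W_n$, put
$$\xi=\prod_{i=1}^n\alpha(X_i)\mathbf 1_{W^+}(X_i)\prod_{j=1}^m\beta(Y_j)\mathbf 1_{I\setminus W^-}(Y_j).$$
By independence and the inequality $x\le e^{x-1}$, we have $E\xi\le e^\Psi$, where
$$\Psi=n\Big(\int_{W^+}\alpha f_X-1\Big)+m\Big(\int_{I\setminus W^-}\beta f_Y-1\Big).$$
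By Markov's inequality and the Borel–Cantelli lemma, almost surely, for large $n$, every pair satisfies
$$\xi\le n^2|\mathcal W_n|e^\Psi.\tag{5}$$

Now let $c'>c$, and choose the pair that brackets $W_n$. All the indicators in $\xi$ equal 1. The classical SLLN therefore gives
$$\frac1n\log\xi\to\int_I(f_X\log\alpha+rf_Y\log\beta).$$
Take logarithms in (5), divide by $n$, and pass to the limit along the subsequence. Then let $\eta\downarrow0$ and $c'\downarrow c$. We obtain
$$\int_I(f_X\log\alpha+rf_Y\log\beta)\le c+\int_I(\alpha\psi-1)f_X+r\int_I\big(\beta(1-\psi)-1\big)f_Y.$$

By bounded approximation, this inequality holds for all bounded measurable $\alpha,\beta\ge1$. Since $0\le\psi\le1$, we may take $\alpha=\min(1/\psi,T)$ and $\beta=\min(1/(1-\psi),T)$, where $T\ge1$. The two integrals on the right are then nonpositive. Letting $T\to\infty$ proves (4). □

### 3.5. Proofs of the theorems

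**Proof of Theorem 2.** Let
$$\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b.$$
This function is continuous and homogeneous of degree 1. It satisfies $\log\binom{a+b}a\le\phi(a,b)$ for nonnegative integers $a,b$.

Apply Lemma 4 to the original classes, and apply the classical SLLN to the counts. Almost surely, for every dyadic partition and every sequence of greedy covers,
$$\limsup_n\tau_n|\mathcal C_n|\le\sum_Q\phi\Big(\int_Qf_X,\ r\int_Qf_Y\Big).$$
As the partition is refined, the averages of the densities converge boundedly almost everywhere. The right side therefore tends to $\int\phi(f_X,rf_Y)=H$. Since there is a greedy cover with distinct $X$-centers, the bound also applies to $\Gamma^\circ_{n,m}\le\Gamma_{n,m}$.

For the reverse bound, take covers of size $\Gamma^\circ_{n,m}$. Choose a subsequence along which $\tau_n\Gamma^\circ_{n,m}$ tends to its lower limit and $\mathbf 1_{W_n}$ converges weakly. Wherever $\bar f>0$, the integrand in (4) has its unique minimum at $\psi=\pi$. Thus Lemma 6 shows that the lower limit is at least $H$. □

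**Proof of Theorem 3.** Part 1 follows by substituting $\pi=f_X/((1+r)\bar f)$ and $1-\pi=rf_Y/((1+r)\bar f)$ in the definition of $H$. Part 2 is Lemma 4 with the single cube $I$.

For part 3, condition on the random choice of indices in the split. The two new classes are then independent, and each consists of independent points with densities $f_X$ or $f_Y$. In each class, the proportion with density $f_X$ tends to $1/(1+r)$ in probability.

Fix $\varepsilon\in(0,1)$. Draw points from each class one at a time, tossing an independent coin with odds $1:r$ to decide which kind to take next. If a kind runs out, use fresh points of that kind. This produces independent i.i.d. samples from $\bar f$ of sizes $\lfloor(1-\varepsilon)n\rfloor$ and $\lfloor(1-\varepsilon)m\rfloor$. With probability tending to 1, no fresh points are needed.

Deleting points cannot increase $\Gamma^\circ$. Theorem 2 for the densities $(\bar f,\bar f)$ therefore shows that the random split satisfies
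$$\tau_n\Gamma^\circ_{n,m}\ge(1-\varepsilon)h(r)-o_P(1).$$
Let $\varepsilon\downarrow0$ and use part 2. □

**Proof of Theorem 4.** Let $\psi$ be any weak subsequential limit of $\mathbf 1_{W_n}$. Inequality (4) holds with $c=H$. By uniqueness of the pointwise minimum, $\psi=\pi$ almost everywhere on $\{\bar f>0\}$. Weak compactness now gives the first assertion.

The error probability is
$$\frac1{1+r}\Big(\int_{I\setminus W_n}f_X+r\int_{W_n}f_Y\Big).$$
By the same argument, it converges to
$$\frac1{1+r}\int_I\big((1-\pi)f_X+r\pi f_Y\big)=2\int_I\pi(1-\pi)\bar f.\qquad\square$$

## 4. Summary

We have proved an SLLN for class covers with adaptive coordinate weights, for absolute norms and bounded densities on the unit cube in every dimension $d\ge2$. On the scale $n/\log\log n$, the size of a minimum cover measures the conditional entropy of the class label, and its deficit from the largest possible value measures the mutual information between label and observation. For these covers, this makes exact the interpretation of cover size proposed by Wierman and Xiang (2008), and yields a consistent test of the kind they suggested. The same analysis shows that greedy covers are asymptotically optimal when the classes overlap, and determines their limiting classification error.

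These are first-order results. Because $\log\log n$ grows slowly, they should not be used as finite-sample approximations, although the validity of the permutation test does not depend on them. They also do not decide whether equal densities maximize the limit for a fixed Euclidean metric. Natural further problems are to find the second-order term and to allow each ball an arbitrary linear change of coordinates.

## References

Bereg, S., Cabello, S., Díaz-Báñez, J.M., Pérez-Lantero, P., Seara, C., Ventura, I., 2012. The class cover problem with boxes. Comput. Geom. 45, 294–304.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., 1987. Occam's razor. Inform. Process. Lett. 24, 377–380.

Ceyhan, E., Wierman, J.C., Xiang, P., 2021. Law of large numbers for a two-dimensional class cover problem. ESAIM Probab. Stat. 25, 376–407.

Chen, X., Pach, J., Szegedy, M., Tardos, G., 2009. Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. Random Structures Algorithms 34, 11–23.

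Chvátal, V., 1979. A greedy heuristic for the set-covering problem. Math. Oper. Res. 4, 233–235.

Cover, T.M., Hart, P.E., 1967. Nearest neighbor pattern classification. IEEE Trans. Inform. Theory 13, 21–27.

DeVinney, J.G., Wierman, J.C., 2002. A SLLN for a one-dimensional class cover problem. Statist. Probab. Lett. 59, 425–435.

Jin, Z., Kwan, M., Lichev, L., 2025. Colouring random Hasse diagrams and box-Delaunay graphs. Preprint.

Manoj, N.S., Srebro, N., 2023. Interpolation learning with minimum description length. Preprint.

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, pp. 148–188.

Pippenger, N., 2003. The shortest disjunctive normal form of a random Boolean function. Random Structures Algorithms 22, 161–186.

Priebe, C.E., DeVinney, J.G., Marchette, D.J., 2001. On the distribution of the domination number for random class cover catch digraphs. Statist. Probab. Lett. 55, 239–246.

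Priebe, C.E., Marchette, D.J., DeVinney, J.G., Socolinsky, D.A., 2003. Classification using class cover catch digraphs. J. Classification 20, 3–23.

Solyanik, A.A., 1993. On halo functions for differentiation bases. Math. Notes 54, 1241–1245.

Wierman, J.C., Xiang, P., 2008. A general SLLN for the one-dimensional class cover problem. Statist. Probab. Lett. 78, 1110–1118.

Xiang, P., Wierman, J.C., 2009. A CLT for a one-dimensional class cover problem. Statist. Probab. Lett. 79, 223–233.
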